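# Trajectory Equivalence of Adam, Adafactor and Stateless Adafactor for Wide, Spectrally Constrained tanh Networks with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adafactor is used in place of Adam, although it has no momentum, keeps only the row and column sums of the second moment, and clips its updates. Existing analyses bound its convergence rate but do not compare its iterates with those of Adam. We make this comparison for fully connected networks of any fixed depth $L\ge2$ whose input, hidden and output widths equal $n$. The activation is smooth, odd and increasing, such as tanh. The inputs are well-conditioned Gaussian vectors, and the labels are an odd Lipschitz function of the input plus noise. The weights are projected onto a spectral-norm ball around a random orthogonal initialization. Training uses $\mathcal O(n)$ fresh samples, which suffices to move the weights by a constant fraction of their norm.

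Let $B$ be the batch size and let $w=1/(1-\beta_2)$ be Adam's averaging window. We prove that the two algorithms have asymptotically the same trajectory when $B$, $w$ and $n/(Bw)$ grow polynomially in $n$ and the regularization constant lies in $[\mathrm e^{-B},1/B]$. This covers Adafactor's default decay rate and clipping threshold. It also covers decay rate zero, where Adafactor stores nothing between steps. In this regime, Adam's trajectory can therefore be reproduced with no optimizer state. The equivalence fails when $B$ is a small constant multiple of $n$.

## 1 Introduction

Adam [1] divides a moving average of stochastic gradients by the square root of a moving average of their squares. For an $n\times n$ weight matrix, these averages occupy $2n^2$ numbers. Adafactor [2] reduces the count to $2n$ by dropping the first average and replacing the second with a rank-one matrix. Some recent methods keep no state and only normalize the current gradient [3, 4]. All of these are reported to train language models about as well as Adam.

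Hong and Lin [5] analyzed Adafactor on non-convex smooth problems. They treat it as an approximation of Adam and obtain a $\tilde{\mathcal O}(1/\sqrt T)$ rate for the squared gradient norm. Equal worst-case rates, however, do not show that one algorithm approximates another, and SGD has the same rate. Their stochastic bounds also deteriorate polynomially as the regularization constant $\epsilon_1$ tends to zero, and they decay only if the decay rate tends to one and the clipping threshold grows. Two questions remain. Does Adafactor follow the same path as Adam? How much of Adam's state is needed to follow that path?

We answer both questions for the model of Section 3: a deep network of width $n$ with an odd activation, Gaussian inputs, a noisy odd target and spectrally constrained weights, trained for $\mathcal O(n/B)$ steps of size $\mathcal O(\sqrt B/n)$. In this model, our results are as follows.

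- **Equivalence.** Let $X_k$ and $Y_k$ be the iterates of Adafactor and Adam on the same samples, with averaging windows $w'$ and $w$. For every $\epsilon_1\ge \mathrm e^{-B}$ and all clipping thresholds $d_k\ge1$,
$$\mathbb E\min\Big\{1,\max_k\frac{\|X_k-Y_k\|_F^2}{n}\Big\}\le\operatorname{polylog}(n)\Big(\frac1B+\frac1w+\frac{(w+w')B}{n}+\epsilon_1\Big)^{1/2}.$$
- **No state is needed.** The bound allows $w'=1$. Adafactor then forms its update from the current gradient alone.
- **Adam's second moment is nearly rank one.** When the bound is small, this holds on average over entries at every step after an initial transient.
- **The comparison is non-trivial, and the batch size matters.** The weights move by order one in the norm above. If $B/n$ tends to a small positive constant, the two trajectories separate.

The proof compares both algorithms with one idealized method, which divides the gradient by exact row and column standard deviations. The main difficulty is that the mean of an update is smaller than its noise by a factor $\sqrt{B/n}$. Every bias must be controlled below this scale, over a number of steps that grows with the width.

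Section 2 discusses related work. Sections 3 and 4 describe the model and the algorithms. Sections 5 and 6 treat Adafactor and Adam, and Section 7 combines them. Section 8 outlines the proofs, which are given in full in the appendix.

## 2 Additional related work

**Factored and stateless optimizers.** Besides [5], Xie et al. [6] give regret bounds for structured preconditioners, and Gao and Tan [7] study Adafactor as a stochastic approximation scheme. The idea of treating the forward and backward vectors of a layer as independent underlies K-FAC [8], and it would make the second moment rank one. Shah [9] tests a row–column approximation empirically on token tables. We prove the diagonal form of this approximation along the training trajectory. Stateless normalization was proposed in [3, 4], with rules that differ from the one studied here.

**Limits of adaptive methods.** Malladi et al. [10] derive stochastic differential equations for RMSProp and Adam, in which the second moment tracks the noise variance. Their approximation is in law and at fixed dimension. Our step-size obeys their square-root scaling rule. Yang and Littwin [11] obtain infinite-width limits of entrywise optimizers for a fixed number of steps. Xiao et al. [12] let the number of steps grow with the dimension, for signSGD on linear regression, and state a conjecture for Adam. To our knowledge, no earlier result shows that the iterates of Adam and of a factored or stateless method agree on a deep nonlinear network.

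**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor, and $\|\cdot\|_\infty$ its largest absolute entry. For random $u$ and $p<\infty$, let $\|u\|_p=(\mathbb E\|u\|^p)^{1/p}$. Scalar functions, quotients and the product $\odot$ act entrywise, and $\operatorname{avg}$ is an average over indices. For an $n\times n$ matrix, or a tuple of such matrices, let
$$\operatorname{RMS}(A)=\|A\|_F/n,\qquad |A|=\|A\|_F/\sqrt n .$$
An orthogonal matrix has $|A|=1$. The letter $C$ denotes constants depending only on the quantities $K,L,\lambda,\phi,\beta_1$ introduced below, and $\Lambda$ denotes a quantity at most $C(\log n)^C$. Both may change from line to line.

## 3 Problem setup

Fix $L\ge2$ and $\lambda>0$, and let $n\ge3$. Let $Q=(Q^1,\dots,Q^L)$ consist of independent Haar matrices in $SO(n)$, independent of the data. The optimizer updates displacements $X=(X^1,\dots,X^L)$, starting from zero. The network uses the weights
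$$\Theta^l=Q^l+\Pi(X^l),$$
where $\Pi$ truncates singular values at $\lambda$. This is lazy projection [13] onto a spectral-norm ball. It has no effect while $\|X^l\|_{op}\le\lambda$.

For a sample $(x,y)\in\mathbb R^n\times\mathbb R^n$, the forward and backward passes are
$$h^1=x,\quad z^l=\Theta^lh^l,\quad h^{l+1}=\phi(z^l),\qquad \delta^L=z^L-y,\quad \delta^l=\phi'(z^l)\odot(\Theta^{l+1})^\top\delta^{l+1}.$$
The gradient of $\frac12\|z^L-y\|^2$ in $\Theta^l$ is $\delta^l(h^l)^\top$. The population loss is $f(X)=\frac1{2n}\mathbb E_{x,y}\|z^L-y\|^2$. At step $k$ we draw $B$ fresh samples and form
$$G_k^l(X)=B^{-1/2}\sum_{q=1}^B\delta_q^l(h_q^l)^\top .$$
Any other normalization of $G_k$ only rescales $\epsilon_1$. We usually omit the layer index, and we write $\tau=B/n$.

**Assumptions.** Let $K\ge2$ be a constant.

- **(A1) Activation:** $\phi$ is odd and smooth, and $\sup|\phi^{(s)}|\le(Ks)^{Ks}$ for all $s\ge1$.
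- **(A2) Data:** $x\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|_{op}\le K$, and $y=F(x)+\sigma\xi$. Here $F$ is odd and $K$-Lipschitz, $0\le\sigma\le K$, and $\xi\sim\mathcal N(0,I)$ is independent of $x$.
- **(A3) Non-degeneracy:** $\phi'>0$, $\Sigma\succeq I/K$, $\sigma\ge1/K$ and $\lambda<1$.
- **(A4) Schedule:** $B\le n$ and $T\le Kn/B$. The step-sizes are $\rho_k=\gamma_k\sqrt B/n$, where the $\gamma_k\in[0,K]$ are deterministic and $\sum_k|\gamma_{k+1}-\gamma_k|\le K$.

The activation tanh satisfies (A1) by Cauchy's estimates. Assumption (A4) allows warm-up and cosine decay.

## 4 A review of Adafactor and Adam

Both algorithms act on each layer separately, and all their state starts at zero.

**Adafactor.** We use the form studied in [5], which has no relative step-size. With $G_k=G_k(X_k)$,
$$\begin{aligned}
\boldsymbol R_k&=\beta_{2,k}\boldsymbol R_{k-1}+(1-\beta_{2,k})(G_k\odot G_k+\epsilon_1)\mathbf 1,\\
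\boldsymbol C_k&=\beta_{2,k}\boldsymbol C_{k-1}+(1-\beta_{2,k})(G_k\odot G_k+\epsilon_1)^\top\mathbf 1,\\
U_k&=\frac{G_k}{\sqrt{\boldsymbol R_k\boldsymbol C_k^\top/\mathbf 1^\top \boldsymbol R_k}},\qquad X_{k+1}=X_k-\frac{\rho_kU_k}{\max\{1,\operatorname{RMS}(U_k)/d_k\}}.
\end{aligned}$$
The defaults in [2] are $\beta_{2,k}=1-k^{-0.8}$ and $d_k=1$. We call the case $\beta_{2,k}\equiv0$ *stateless Adafactor*.

**Adam.** With $G_k=G_k(Y_k)$,
$$M_k=\beta_1M_{k-1}+(1-\beta_1)G_k,\qquad V_k=\beta_2V_{k-1}+(1-\beta_2)(G_k\odot G_k+\epsilon_1),$$
$$\hat M_k=\frac{M_k}{1-\beta_1^k},\qquad \hat V_k=\frac{V_k}{1-\beta_2^k},\qquad Y_{k+1}=Y_k-\rho_k\frac{\hat M_k}{\sqrt{\hat V_k}}.$$
As in Adafactor, $\epsilon_1$ is placed inside the square root.

**The reference method.** At a given point $(Q,X)$, let $a_i=\mathbb E\delta_i^2$ and $b_j=\mathbb Eh_j^2$. Define
$$U_k^\circ(X)=G_k(X)/\sqrt{ab^\top},\qquad X^\circ_{k+1}=X^\circ_k-\rho_kU^\circ_k(X^\circ_k).$$
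This preconditioner is in general neither scalar nor constant in time. All three methods use the same $Q$ and the same samples, and $X_1=Y_1=X_1^\circ=0$. We compare trajectories through
$$\mathcal D(X,Y)=\mathbb E\min\Big\{1,\max_{k\le T+1}|X_k-Y_k|^2\Big\}.$$

## 5 Trajectory bound for Adafactor

**Theorem 5.1.** *Assume (A1)–(A4). Let $\epsilon_1>0$, $d_k\in[1,\infty]$, $\beta_{2,1}=0$, and $0\le\beta_{2,k}\le1-1/w'$ for $k\le T$, where $w'\ge1$. Then*
$$\mathcal D(X,X^\circ)\le\Lambda\Big(\frac1B+\frac{w'B}n+\epsilon_1\Big).$$

**Decay rate.** The bound places no lower limit on the window. A row sum of $G_k\odot G_k$ already averages over $B$ samples, so averaging over time is unnecessary.

**Clipping and regularization.** The constant threshold $d_k=1$ is left open in [5]. In our model it has a vanishing effect, because $\operatorname{RMS}(U_k)$ concentrates at one. The bound contains no negative power of $\epsilon_1$.

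## 6 Trajectory bound for Adam

**Theorem 6.1.** *Assume (A1)–(A4). Let $\beta_1\in[0,1)$, $\beta_2=1-1/w$ with $w\ge1$, and $\epsilon_1\ge \mathrm e^{-B}$. Put $\eta=\frac1B+\frac1w+\frac{wB}n+\epsilon_1$. Then*
$$\mathcal D(Y,X^\circ)\le\Lambda\sqrt\eta .$$
*Moreover, for each layer and each $k\le T$, with $a,b$ evaluated at $Y_k$,*
$$\mathbb E\operatorname{avg}_{i,j}\min\{1,(\hat V_{k,ij}-a_ib_j)^2\}\le C/k+\Lambda\eta .$$

**Averaging window.** The square of one gradient entry does not concentrate when noise dominates, which accounts for the term $1/w$. The term $wB/n$ measures how far the network moves within one window.

## 7 Equivalence of Adafactor and Adam

**Theorem 7.1.** *Under the conditions of Theorems 5.1 and 6.1,*
$$\mathcal D(X,Y)\le\Lambda\Big(\frac1B+\frac1w+\frac{(w+w')B}{n}+\epsilon_1\Big)^{1/2}.\tag{1}$$
*The same bound holds for $\mathbb E\max_{k\le T+1}(f(X_k)-f(Y_k))^2$.*

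**Corollary 1.** *Assume (A1)–(A4). Let $B=n^{\alpha_1}$ and $w=n^{\alpha_2}$, where $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2<1$. Let $\mathrm e^{-B}\le\epsilon_1\le1/B$, $d_k\ge1$, and $\beta_{2,k}=1-k^{-c}$ with $c\in[0,1)$. Then*
$$\mathcal D(X,Y)\le\Lambda\,n^{-\frac12\min\{\alpha_1,\ \alpha_2,\ 1-\alpha_1-\alpha_2,\ (1-\alpha_1)(1-c)\}}.$$

The case $c=0.8$ is the default decay rate, and the case $c=0$ is stateless. Thus optimizers storing $2n^2$, $2n$ and $0$ numbers per layer have asymptotically the same weights and the same loss curve.

**Size of the motion and role of the batch size.** The trajectories are not close merely because the weights stay near their initial values. The requirement that $B/n$ tend to zero also cannot be dropped.

**Proposition 7.2.** *Assume the conditions of Theorem 7.1, with $\gamma_k\equiv\gamma\in[1/K,K]$. There are constants $t_0,\kappa_0>0$ such that the following hold as $n\to\infty$.*

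*(a) If $T=\lfloor t_0n/B\rfloor$ and the right side of (1) tends to zero, then $\liminf\mathbb E|\Pi(X_{T+1})|^2\ge\kappa_0$. The same holds for $Y$.*

*(b) If $B/n\to\tau_*\in(0,t_0]$, $\epsilon_1\to0$ and $T\ge1$, then $\liminf\mathcal D(X,Y)\ge\kappa_0\tau_*$, for any windows $w,w'$.*

**Unconstrained networks.** Without the projection and without (A3), the equivalence lasts until a layer becomes large or a neuron becomes nearly inactive.

**Corollary 2.** *Assume the conditions of Theorem 7.1 except (A3), and run both algorithms with $\Theta=Q+X$. Let $T_*$ be the first step at which, in either run, some displacement has operator norm above $K$ or some $a_i$ or $b_j$ is below $1/K$. Then (1) holds with the maximum in $\mathcal D$ restricted to $k\le\min\{T_*,T+1\}$.*

We do not prove a lower bound on $T_*$.

## 8 Summary of proof challenges and techniques

**Challenge I. A small bias can outweigh the signal.** An update has RMS of order one, while its conditional mean has RMS $\mathcal O(\sqrt\tau)$. An $o(1)$ error in the preconditioner is therefore not enough, since the preconditioner is correlated with the gradient.

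**Solution.** For Adafactor we use a proxy step-size, in the spirit of [14, 5]. Our proxy still depends on the current batch, but it keeps the update a sum of outer products of well-behaved vectors. Bessel's inequality then gains the factor $\sqrt\tau$. For Adam we randomize the signs of the samples one at a time, by Lindeberg's method [16], and gain the same factor from the Gaussian Poincaré inequality.

**Challenge II. Adam saturates on large entries.** If the mean gradient is concentrated on a few entries, Adam normalizes those entries and Adafactor does not.

**Solution.** We show that this does not happen along the trajectory. The reference run is close to a run with much larger batches. For that run, each entry of the mean gradient concentrates, and its expectation vanishes by the sign symmetry of the neurons.

**Challenge III. Back-propagation is not uniformly Lipschitz.** The direct Lipschitz bound involves the largest backward coordinate. It grows with $n$ and would enter the exponent in Gronwall's inequality.

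**Solution.** We bound all derivatives of the forward perturbations. Hypercontractivity then shows that these perturbations cannot concentrate on rare large backward coordinates. This gives a Lipschitz bound in $L^4$ that is independent of $n$.

## 9 Conclusion

In a wide deep network model with Gaussian inputs, odd symmetry and spectrally constrained weights, Adafactor reproduces the trajectory of Adam at intermediate batch sizes and averaging windows. It does so even with no optimizer state.

**Limitations.** The proof uses odd symmetry and a bounded input covariance, so it does not cover ReLU networks, token embeddings or attention. The horizon is $\mathcal O(n)$ samples, and the constants may grow quickly with the depth and the horizon. The unconditional statements need the projection. We compare trajectories and do not prove convergence to a stationary point. We do not claim that the exponent $1/2$ in (1) is optimal.

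## A Regularity of back-propagation

### A.1 Preliminary

We use the following known facts, where $p\ge2$ and $Z$ is a standard Gaussian vector.

- **(F1)** [17] If $\Phi$ is real and locally Lipschitz, then $\|\Phi(Z)-\mathbb E\Phi\|_p\le C\sqrt p\,\|\nabla\Phi\|_p$. Odd functions have mean zero.
- **(F2)** [18] Real martingale differences satisfy $\|\sum_sD_s\|_p\le Cp(\sum_s\|D_s\|_p^2)^{1/2}$.
- **(F3)** The Hermite components $u^{[q]}$ of a real function $u(Z)$ satisfy $\|u^{[q]}\|_p\le(p-1)^{q/2}\|u^{[q]}\|_2$ [19]. Also, $\|\nabla^su\|_2^2=\sum_qq(q-1)\cdots(q-s+1)\|u^{[q]}\|_2^2$.
- **(F4)** [20, Theorem A.1] Independent positive semidefinite $n\times n$ matrices satisfy
$$\Big\|\,\big\|\textstyle\sum_qW_q\big\|_{op}\Big\|_p\le C\big\|\textstyle\sum_q\mathbb EW_q\big\|_{op}+C(p+\log n)\big\|\max_q\|W_q\|_{op}\big\|_p.$$
- **(F5)** [21, Theorem 5.17] If $\Phi$ is $1$-Lipschitz on $SO(n)^L$ in Frobenius norm, then $\|\Phi(Q)-\mathbb E\Phi\|_p\le C\sqrt{p/n}$.

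We generate a sample from a standard Gaussian seed $Z=(Z',\xi)$, with $x=\Sigma^{1/2}Z'$. The symbol $\nabla$ denotes differentiation in $Z$.

### A.2 Properties of the gradient oracle

**Proposition A.1.** *Assume (A1) and (A2). The following hold for all $(Q,X)$, all layers, all unit vectors $\theta$ and all $p\ge2$. Only (P4) needs (A3).*

- **(P1)** *$\delta$ and $h$ are odd in $Z$. The map $h$ is $C$-Lipschitz, and $\delta$ is locally Lipschitz with $\big\|\|\nabla\delta\|_{op}\big\|_p\le(Cp\log n)^C$.*
- **(P2)** *$\|\langle\theta,\delta\rangle\|_p+\|\langle\theta,h\rangle\|_p\le(Cp)^C$.*
- **(P3)** *If $\delta',h'$ are evaluated at $(Q',X')$, then $\|\delta-\delta'\|_4+\|h-h'\|_4\le C(\|Q-Q'\|_F+\|X-X'\|_F)$.*
- **(P4)** *$a_i,b_j\ge1/C$.*
- **(P5)** *Let $l<L$ and let $S\in SO(n)$ be diagonal. Multiply $Q^l,X^l$ by $S$ on the left and $Q^{l+1},X^{l+1}$ by $S$ on the right. The joint law of the forward and backward vectors changes only in that $\delta^l$ and $h^{l+1}$ are multiplied by $S$.*

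*Proof.* Oddness and (P5) hold because $\phi$ is odd, $\phi'$ is even, and $\Pi$ commutes with sign changes. Since $\|\Theta^l\|_{op}\le1+\lambda$, the maps $h^l$, $z^l$ and $\delta^L$ are $C$-Lipschitz. By (F1), they satisfy the bound in (P2). Steps 1–5 use no property of $\Theta$ other than this norm bound.

**Step 1: Forward derivatives.** Call a sequence *moderate* if its $s$-th term is at most $(C(s+1))^{C(s+1)}$. For $s\ge1$, put
$$[u]_s=\sup_Z\sup_{\|\theta\|=1}\|\nabla^s\langle\theta,u\rangle\| .$$
Let $\psi\in\{\phi,\phi'\}$. Up to permutations of indices, $\nabla^s\langle\theta,\psi(u)\rangle$ is the sum, over partitions $\mathcal P$ of $\{1,\dots,s\}$, of
$$\sum_i\theta_i\psi^{(\#\mathcal P)}(u_i)\bigotimes_{J\in\mathcal P}\nabla^{\#J}u_i .$$
This is the image of a diagonal tensor of norm at most $\sup|\psi^{(\#\mathcal P)}|$ under a tensor product of linear maps of norms at most $[u]_{\#J}$. There are at most $s^s$ partitions, so $[\psi(u)]_s$ is moderate whenever $[u]_s$ is. Also $[\Theta^lu]_s\le C[u]_s$. By induction on $l$, the sequences $[h^l]_s$, $[z^l]_s$ and $[\phi'(z^l)]_s$ are moderate.

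**Step 2: Tame vectors.** Call $u(Z)$ *tame of size $S$* if $\|\nabla^su\|_2/S$ is moderate and $\|u\|_p\le S(Cp)^C$. A constant vector $\theta$ is tame of size $\|\theta\|$. For a fixed matrix $A$, the vector $Ah^l$ is tame of size $\|A\|_F$, by Step 1 and (P2) applied to each row of $A$. Tameness is preserved by sums and by multiplication by $\Theta^l$ or its transpose. By the Leibniz rule and Step 1, it is also preserved by entrywise multiplication by $\phi'(z^l)$. We apply these operations only $\mathcal O(L)$ times.

**Step 3: A multiplier bound.** Let $u$ be tame of size $S$. Let $e(Z)$ satisfy $\|e_i\|_p\le(Cp)^C$ for all $i$ and $p$. We claim that, with a new constant,
$$\|u\odot e\|_p\le S(Cp)^C .\tag{2}$$
Take $S=1$ and $p$ an integer. For $q\ge1$, Hölder's inequality and (F3) give
$$\|e_i^pu_i^{[q]}\|_2\le\|e_i^p\|_{2q+2}\|u_i^{[q]}\|_{2+2/q}\le(Cp(q+1))^{Cp}\|u_i^{[q]}\|_2 .$$
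The final bound also holds for $q=0$. Let $s=\lceil2Cp\rceil+2$. Sum over $q$, apply Cauchy–Schwarz, and use $(q+1)^s\le(2s)^s\big(1+q(q-1)\cdots(q-s+1)\big)$. With a larger $C$, this gives
$$\|e_i^pu_i\|_2^2\le(Cp)^{Cp}\big(\|u_i\|_2^2+\|\nabla^su_i\|_2^2\big).$$
Hence $\mathbb E\sum_iu_i^2e_i^{2p}\le(Cp)^{Cp}$. By Jensen's inequality, $\|u\odot e\|^p\le\|u\|^{p-1}(\sum_iu_i^2e_i^{2p})^{1/2}$. Cauchy–Schwarz now gives (2).

**Step 4: Proof of (P1) and (P2).** Put $e^j=(\Theta^{j+1})^\top\delta^{j+1}$. Define $u^l=\theta$ and $u^{j+1}=\Theta^{j+1}(\phi'(z^j)\odot u^j)$. These vectors are tame of size one, and $\|u^j\|\le C$. Differentiating the backward recursion gives
$$\langle\theta,\mathrm d\delta^l\rangle=\sum_{j=l}^{L-1}\langle\phi''(z^j)\odot e^j\odot u^j,\mathrm dz^j\rangle+\langle u^L,\mathrm d\delta^L\rangle .$$
Therefore $\|\nabla\langle\theta,\delta^l\rangle\|\le C+C\sum_j\|u^j\odot e^j\|$. If (P2) holds for the layers above $l$, then (2) applies to each term, and (F1) gives (P2) for layer $l$.

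The same formula gives $\|\nabla\delta^l\|_{op}\le C+C\sum_j\|e^j\|_\infty$. Bounding the maximum through moments of order $p+\log n$ proves (P1).

**Step 5: Proof of (P3).** Let a dot denote the derivative in $\Theta$ in a direction $A$. Then $\dot z^1=A^1x$ and $\dot z^l=A^lh^l+\Theta^l(\phi'(z^{l-1})\odot\dot z^{l-1})$. So $\dot z^l$ and $\dot h^l$ are tame of size $\|A\|_F$. Next, $\dot\delta^L=\dot z^L$ and
$$\dot\delta^l=\phi''(z^l)\odot e^l\odot\dot z^l+\phi'(z^l)\odot\big((A^{l+1})^\top\delta^{l+1}+(\Theta^{l+1})^\top\dot\delta^{l+1}\big).$$
By (2), (P2) and backward induction, $\|\dot\delta^l\|_4\le C\|A\|_F$. Integrate along the segment from $\Theta$ to $\Theta'$, and use that $\Pi$ is $1$-Lipschitz in Frobenius norm.

**Step 6: Proof of (P4).** Let $u$ be tame of size one. By (2) with $e=z^l$, for every $M>0$,
$$\|\phi'(z^l)\odot u\|_2^2\ge\min_{|t|\le M}\phi'(t)^2\,\big(\|u\|_2^2-C/M^2\big).$$
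The singular values of $\Theta^l$ are at least $1-\lambda$. Taking $M$ large at each stage, we see that a product of at most $2L$ factors of the form $\Theta^l$, $(\Theta^l)^\top$ or $\operatorname{diag}\phi'(z^l)$ maps a fixed unit vector to a vector of $L^2$ norm at least $1/C$.

Take $\theta$ in Step 4 to be the $i$-th basis vector. Then $\delta_i^l=\langle u^L,z^L-y\rangle$, so $a_i\ge\sigma^2\|u^L\|_2^2\ge1/C$. The gradient of $h_j$ in $x$ is also such a product, so $\|\nabla h_j\|_2\ge1/C$. By (F3) and Cauchy–Schwarz,
$$\|\nabla h_j\|_2^4\le b_j\big(\|\nabla^2h_j\|_2^2+\|\nabla h_j\|_2^2\big)\le Cb_j .\qquad\square$$

The proofs of Theorems 5.1 and 6.1 use only (P1)–(P5) and (A4).

### A.3 Technical lemmas

We often use Bessel's inequality in the following form:
$$\text{if }\ \mathbb E\langle\theta,u'\rangle^2\le C\ \text{ for all unit }\theta,\ \text{ then }\ \|\mathbb E\,uu'^\top\|_F\le C\|u\|_2.\tag{3}$$
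Indeed, row $i$ of this matrix has norm $\sup_\theta\mathbb E\,u_i\langle\theta,u'\rangle\le C\|u_i\|_2$.

At a fixed point $(Q,X)$, write $G=(g_{ij})$, $\mu=\mathbb E\,\delta h^\top$ and $m=\mathbb EG=\sqrt B\mu$. Put $\bar\delta=\delta/\sqrt a$ and $\bar h=h/\sqrt b$.

**Lemma A.2.**

1. *Each row and column of $\mu$ has norm at most $C$. Hence the average of $m_{ij}^2$ along any row or column is at most $C\tau$. Also, $\|g_{ij}-m_{ij}\|_p\le(Cp)^C$.*
2. *$\mathbb Eg_{ij}^2=a_ib_j+\operatorname{Cov}(\delta_i^2,h_j^2)+(B-1)\mu_{ij}^2$, and $\sum_j\operatorname{Cov}(\delta_i^2,h_j^2)^2\le C$.*
3. *$\big\|\|\delta\|^2-\mathbb E\|\delta\|^2\big\|_{16}\le\Lambda\sqrt n$, and the same holds for $h$.*
4. *$a$, $b$ and $\mu$ are $C$-Lipschitz in $(Q,X)$ for the Euclidean and Frobenius norms. The pair $(\bar\delta,\bar h)$ also satisfies (P1)–(P5).*

*Proof.* Part 1 follows from (3), (P2) and (F2). The identity in part 2 follows by expanding the square. By (F1), $\operatorname{Var}(\sum_j\theta_jh_j^2)\le C\sum_j\theta_j^2b_j\le C$, so (3) applies with $u'=h\odot h-b$ and $u=\delta_i^2$. Part 3 follows from (F1), (P1) and $\|\delta\|_{32}\le C\sqrt n$.

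For part 4, we have $|a_i-a_i'|\le C\|\delta_i-\delta_i'\|_2$, and likewise for $b$. The claim for $\mu$ follows from (3) and
$$\delta h^\top-\delta'h'^\top=(\delta-\delta')h^\top+\delta'(h-h')^\top .\tag{4}$$
Finally, (P2) and (P4) give $\|\bar\delta-\bar\delta'\|_4\le C\|\delta-\delta'\|_4+C\|a-a'\|$, and likewise for $\bar h$. This is (P3) for the normalized pair. The other properties are immediate. $\square$

Let $\mathcal F_k$ be generated by $Q$ and the first $k$ batches, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. We measure an update by
$$N_k(A)=\mathbb E\operatorname{RMS}(A)^2+\tau^{-1}\,\mathbb E\operatorname{RMS}(\mathbb E_kA)^2 .$$
Its square root is a seminorm.

**Lemma A.3.** *Let $A_s$ be $\mathcal F_{s+t}$-measurable, and let $\tilde\rho_s\in[0,C\sqrt B/n]$ be deterministic. For $k_0\le k_1\le T$,*
$$\mathbb E\max_{k_0\le k\le k_1}\Big|\sum_{s=k_0}^k\tilde\rho_sA_s\Big|^2\le C(t+1)\,\tau\sum_{s=k_0}^{k_1}N_s(A_s).$$

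*Proof.* We have $|\tilde\rho_sA|\le C\sqrt\tau\operatorname{RMS}(A)$. The terms $A_s-\mathbb E_sA_s$ are martingale differences along each residue class modulo $t+1$, and Doob's inequality bounds each class. For the terms $\mathbb E_sA_s$, use Cauchy–Schwarz and $T\le K/\tau$. $\square$

**Lemma A.4.** *If $X,X'$ are $\mathcal F_{k-1}$-measurable, then*
$$N_k(U_k^\circ(X))\le C,\qquad N_k\big(U^\circ_k(X)-U^\circ_k(X')\big)\le C\,\mathbb E|X-X'|^2 .$$
*The same holds for $G_k$. If the second point uses $Q'$ in place of $Q$, one adds $C\,\mathbb E|Q-Q'|^2$.*

*Proof.* Let $D$ be the matrix (4), formed with $(\bar\delta,\bar h)$ in the case of $U^\circ_k$. By (3) and (P3), $\|\mathbb E_kD\|_F^2\le Cn|X-X'|^2$. By Hölder's inequality, $\mathbb E_k\|D\|_F^2\le Cn^2|X-X'|^2$. The difference of the updates is $B^{-1/2}$ times a sum of $B$ conditionally independent copies of $D$, which gives the second bound. The argument with $Q'$ is identical. The first bound follows from Lemma A.2(1). $\square$

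**Lemma A.5.** *Suppose that $X_1=0$, that $X_k$ is $\mathcal F_{k-1}$-measurable, and that $X_{k+1}=-\sum_{s\le k}\rho_sU_s^\circ(X_s)+\Xi_k$. Suppose also that, for all $k\le T$,*
$$\mathbb E\max_{s\le k}|\Xi_s|^2\le\eta_0+C\tau\sum_{s\le k}\mathbb E|X_s-X_s^\circ|^2 .$$
*Then $\mathbb E\max_{k\le T+1}|X_k-X_k^\circ|^2\le C\eta_0$.*

*Proof.* Put $E_k=\mathbb E\max_{s\le k}|X_s-X^\circ_s|^2$. Lemmas A.3 and A.4 give $E_{k+1}\le C\eta_0+C\tau\sum_{s\le k}E_s$. Apply the discrete Gronwall inequality with $T\tau\le K$. $\square$

**Truncation.** Fix a small constant $\kappa>0$ such that $a_ib_j\in[4\kappa,1/(4\kappa)]$ always. Fix a smooth function $\chi:[0,\infty)\to(0,\infty)$ with $\chi(v)\le v^{-1/2}$, and with equality for $v\ge\kappa$. Then $\chi$, $(1+v)\chi'$ and $(1+v)^2\chi''$ are bounded.

## B Proof detail for Theorem 5.1

### B.1 Row and column averages

Let $\bar a=\operatorname{avg}_ia_i$ and $\bar b=\operatorname{avg}_jb_j$. Let $\hat a_i=\operatorname{avg}_q\delta_{q,i}^2$ and $\hat b_j=\operatorname{avg}_qh_{q,j}^2$ be the batch averages.

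**Lemma B.1.** *At a fixed point $(Q,X)$, each of*
$$\operatorname{avg}_jg_{ij}^2-\bar b\hat a_i,\qquad\operatorname{avg}_ig_{ij}^2-\bar a\hat b_j,\qquad\operatorname{avg}_{i,j}g_{ij}^2-\bar a\bar b$$
*is the sum of a number in $[0,C\tau]$ and a random variable of $L^8$ norm at most $\Lambda/\sqrt n$.*

*Proof.* Put $u_q=\delta_{q,i}h_q$, $\nu=\mathbb Eu_q$ and $S_q=\sum_{q'\le q}(u_{q'}-\nu)$. Then
$$Bn\operatorname{avg}_jg_{ij}^2=\sum_q\|u_q\|^2+B(B-1)\|\nu\|^2+2(B-1)\langle\nu,S_B\rangle+2\sum_q\langle u_q-\nu,S_{q-1}\rangle .$$
We have $\|\nu\|\le C$, and $\|\langle\theta,u_q\rangle\|_8\le C$ for unit $\theta$. By (F2), $\|S_q\|_8\le C\sqrt{Bn}$. By (F2) again, the last two terms have $L^8$ norms at most $CB^{3/2}$ and $CB\sqrt n$. By Lemma A.2(3), the first term differs from $Bn\bar b\hat a_i$ by at most $\Lambda B\sqrt n$ in $L^8$. Dividing by $Bn$ proves the first claim.

The second claim is symmetric. The third follows by averaging the first over $i$ and using Lemma A.2(3). $\square$

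### B.2 Proof of Theorem 5.1

Let $\eta=1/B+w'\tau+\epsilon_1$. Since $\mathcal D\le1$, we may assume $\eta^{-1}\ge C_0(\log n)^{C_0}$ for a constant $C_0$ as large as needed.

**Step 1: Truncation.** Put $r_k=\boldsymbol R_k/n$, $c_k=\boldsymbol C_k/n$ and $\bar r_k=\operatorname{avg}_ir_{k,i}$. Let $\varsigma(v)=(\min\{\max\{v,\kappa\},1/\kappa\})^{1/2}$. Consider the modified algorithm with
$$U_k=\varsigma(\bar r_k)\operatorname{diag}(\chi(r_k))\,G_k\operatorname{diag}(\chi(c_k)).$$
Since $\beta_{2,1}=0$, the vectors $r_k$ and $c_k$ are convex combinations of the row and column averages of $G_s\odot G_s+\epsilon_1$, $s\le k$. The modified run therefore equals the true run if all these averages are at least $\kappa$ and all the overall averages are at most $1/\kappa$.

Chernoff's bound with $\mathrm e^{-t}\le1-t+t^2/2$ gives $\mathbb P(\hat a_i<a_i/2)\le \mathrm e^{-B/C}$, and likewise for $\hat b_j$. By Lemma B.1 and Markov's inequality, each of the at most $Cn^2$ conditions fails with probability at most $\mathrm e^{-B/C}+\Lambda n^{-4}$. The total is at most $\Lambda/B$. It thus suffices to analyze the modified run.

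**Step 2: The proxy step-size.** Fix $k$ and a layer. Write $\beta=\beta_{2,k}$ and $U=U_k$, and evaluate $a$, $b$ and $U^\circ$ at $X_k$. Define
$$P=\varsigma\big(\beta\bar r_{k-1}+(1-\beta)(\bar a\bar b+\epsilon_1)\big)\,\chi\big(\beta r_{k-1}+(1-\beta)(\bar b\hat a+\epsilon_1)\big),$$
$$P'=\chi\big(\beta c_{k-1}+(1-\beta)(\bar a\hat b+\epsilon_1)\big),\qquad\tilde U=\operatorname{diag}(P)\,G_k\operatorname{diag}(P').$$
The functions $\chi$ and $\varsigma$ are bounded and Lipschitz. The average of $\|g_{ij}\|_4^2$ along any row or column is at most $C$. Hence Lemma B.1 gives
$$\mathbb E_k\operatorname{RMS}(U-\tilde U)^2\le\Lambda/n+C\tau^2\le\Lambda\tau\eta .\tag{5}$$

Let $P_\circ=\varsigma(\bar a\bar b)\chi(\bar ba)$ and $P'_\circ=\chi(\bar ab)$, so that $U^\circ=\operatorname{diag}(P_\circ)G_k\operatorname{diag}(P'_\circ)$. Measure the lag of the stored state by
$$\vartheta_k^2=\beta^2\big(\|r_{k-1}-\bar ba\|^2+\|c_{k-1}-\bar ab\|^2\big)/n .$$
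Then
$$|P_i-P_{\circ,i}|\le C\big(\beta|r_{k-1,i}-\bar ba_i|+\vartheta_k+|\hat a_i-a_i|+\epsilon_1\big),$$
and similarly for $P'$. The first two terms are $\mathcal F_{k-1}$-measurable, and $\|\hat a_i-a_i\|_4\le C/\sqrt B$. Put $\mathcal E_k=\vartheta_k^2+1/B+\epsilon_1^2+\tau^2+\Lambda/n$. For each sample $q$, we obtain
$$\mathbb E_k\Big[\operatorname{RMS}(\tilde U-U^\circ)^2+\tfrac1n\|(P-P_\circ)\odot\delta_q\|^2+\tfrac1n\|(P'-P'_\circ)\odot h_q\|^2\Big]\le C\mathcal E_k .\tag{6}$$

**Step 3: Clipping.** Let $\zeta=1/\max\{1,\operatorname{RMS}(U)/d_k\}$. Since $d_k\ge1$, both $1-\zeta$ and $\operatorname{RMS}((1-\zeta)U)$ are at most $|\operatorname{RMS}(U)-1|$. Lemma B.1 applied to $(\bar\delta,\bar h)$ gives $\mathbb E_k(\operatorname{RMS}(U^\circ)-1)^2\le\Lambda/n+C\tau^2$. Together with (5), (6) and Lemma A.2(3), this yields
$$\mathbb E_k\Big[\operatorname{RMS}(\zeta U-U^\circ)^2+\tfrac1n(1-\zeta)^2\|\delta_q\|^2\Big]\le C\mathcal E_k .\tag{7}$$

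**Step 4: The conditional mean.** We have
$$\zeta\tilde U-U^\circ=B^{-1/2}\sum_q\Big[\big((\zeta P-P_\circ)\odot\delta_q\big)(P'\odot h_q)^\top+(P_\circ\odot\delta_q)\big((P'-P'_\circ)\odot h_q\big)^\top\Big].$$
Condition on $\mathcal F_{k-1}$ and on the samples other than $q$. Coordinate $j$ of $P'\odot h_q$ then has the form $t\chi(\alpha+\alpha't^2)$ at $t=h_{q,j}$, with $\alpha,\alpha'\ge0$. This function of $t$ is odd, and it is $C$-Lipschitz uniformly in $\alpha,\alpha'$. By (F1), the vector $P'\odot h_q$ satisfies the hypothesis of (3). So does $P_\circ\odot\delta_q$, by (P2).

Applying (3) to both terms, and then (6) and (7), gives $\operatorname{RMS}(\mathbb E_k[\zeta\tilde U-U^\circ])^2\le C\tau\mathcal E_k$. Since $\zeta$, $P$ and $P'$ are bounded, the same argument also gives the bound $C\tau$. Combining these with (5) and (7), we get
$$N_k(\zeta U-U^\circ)\le\min\{C,\ C\,\mathbb E\vartheta_k^2+\Lambda\eta\}.\tag{8}$$

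**Step 5: The lag.** The first bound in (8) and Lemmas A.3 and A.4 give $\mathbb E|X_k-X_s|^2\le C(k-s)\tau$ for $s\le k$.

We have $\vartheta_1=0$. For $k\ge2$, the weights $\omega_s$ of the convex combination defining $r_{k-1}$ satisfy $\sum_s\omega_s(k-s)\le w'$, by induction on $k$. By Lemma B.1, the $i$-th row average at time $s$ differs from $\bar ba_i$ evaluated at $X_s$ by at most $\sqrt{\Lambda\eta}$ in $L^2$. The same holds for columns. Jensen's inequality and Lemma A.2(4) give
$$\mathbb E\vartheta_k^2\le\Lambda\eta+C\sum_s\omega_s\,\mathbb E|X_k-X_s|^2\le\Lambda\eta .$$
Thus $N_k(\zeta U-U^\circ)\le\Lambda\eta$ in every layer. Lemmas A.3 and A.5 complete the proof. $\square$

## C Proof detail for Theorem 6.1

### C.1 Technical lemmas

**Lemma C.1.** *Fix $(Q,X)$ and a row $i$. Let $\psi_1,\dots,\psi_n$ be odd $C^2$ functions with $\psi_j'(0)=0$ and $|\psi_j''|\le1$. Suppose that $\psi_j\equiv0$ whenever $|m_{ij}|>1$. Then $\operatorname{avg}_j(\mathbb E\psi_j(g_{ij}))^2\le C\tau$.*

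*Proof.* Write $g_{ij}=\sum_qx_q$ with $x_q=\delta_{q,i}h_{q,j}/\sqrt B$. Let $\varepsilon_q$ be independent uniform signs. Since $\psi_j$ is odd, $\mathbb E\psi_j(\sum_q\varepsilon_qx_q)=0$. Put $S_q=\sum_{q'<q}x_{q'}+\sum_{q'>q}\varepsilon_{q'}x_{q'}$. Removing the signs one at a time gives
$$\mathbb E\psi_j(g_{ij})=\sqrt B\,\mathbb E\Psi_j(\delta_ih_j),\qquad\Psi_j(u)=\frac1{2\sqrt B}\sum_q\mathbb E\Big[\psi_j\Big(S_q+\frac u{\sqrt B}\Big)-\psi_j\Big(S_q-\frac u{\sqrt B}\Big)\Big].$$
If $|m_{ij}|\le1$, then $\mathbb E|S_q|\le C$. Hence $\Psi_j$ is odd, $|\Psi_j'(u)|\le C+|u|$, and $|\Psi''_j|\le1$.

For a unit vector $\theta$, let $\Phi(t)=\sum_j\theta_j\Psi_j(th_j)$. Its derivative $\Phi'(t)=\sum_j\theta_jh_j\Psi_j'(th_j)$ is odd in $Z$. The partial derivative of $\Phi'(t)$ in $h_j$ is at most $C|\theta_j|(1+|th_j|)$ in absolute value. So (F1) gives $\|\Phi'(t)\|_2\le C(1+|t|)$. Since $\Phi(0)=0$,
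$$|\mathbb E\Phi(\delta_i)|\le\int_{\mathbb R}\mathbb P(|\delta_i|\ge|t|)^{1/2}\|\Phi'(t)\|_2\,\mathrm dt\le C ,$$
where the last step uses (P2). Taking the supremum over $\theta$ gives $\sum_j(\mathbb E\Psi_j(\delta_ih_j))^2\le C$. $\square$

**Lemma C.2.** *Let $\alpha\in[\tau,1]$ and $k\le T$. There is a random tuple of matrices $\nu$ with*
$$\mathbb E|\mu(X_k^\circ)-\nu|^2\le C\alpha,\qquad\|\nu\|_\infty^2\le\frac{\Lambda}{\alpha n}\quad\text{almost surely.}$$

*Proof.* Divide the steps into consecutive blocks of length $\lceil\alpha/\tau\rceil$. There are at most $C/\alpha$ blocks, each containing at most $2n$ samples. Let $s^-$ be the first step in the block of $s$. Define $\bar X_1=0$ and
$$\bar X_{s+1}=\bar X_s-\rho_sU_s^\circ(\bar X_{s^-}).$$
Lemmas A.3 and A.4 give $\mathbb E|\bar X_s-\bar X_{s^-}|^2\le C\alpha$. Lemmas A.3–A.5 then give $\mathbb E|\bar X_{k^-}-X_k^\circ|^2\le C\alpha$.

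Let $\Phi$ be one entry of $\mu(\bar X_{k^-})$. The sign changes in (P5) preserve the law of $(Q,\bar X_{k^-})$. Since $L\ge2$, one of them negates the chosen entry. Hence $\mathbb E\Phi=0$.

Let $\Phi_t(Q,X)$ be the expectation of $\Phi$ when the run is restarted from $(Q,X)$ after $t$ blocks. Run two copies on the same samples. Lemmas A.3 and A.4, Gronwall's inequality and Lemma A.2(4) show that $\Phi_t$ is $C$-Lipschitz in Frobenius norm.

Put $p=6\log n$, and expand $\Phi$ as a martingale by revealing first $Q$ and then the blocks. By (F5), the first increment has $L^p$ norm at most $\Lambda/\sqrt n$. Given the past, each later increment is the centered version of
$$\Phi_t\Big(Q,\ X-\frac1n\sum_q\gamma_{(q)}\bar\delta_q\bar h_q^\top\Big),$$
where $q$ runs over the block and $\gamma_{(q)}$ is the coefficient of the step containing sample $q$. The gradient of this expression in the seeds of the block has norm at most the sum over layers of
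$$\frac Cn\max_q\big(1+\|\nabla\delta_q\|_{op}\big)\Big(\Big\|\sum_q\bar\delta_q\bar\delta_q^\top\Big\|_{op}^{1/2}+\Big\|\sum_q\bar h_q\bar h_q^\top\Big\|_{op}^{1/2}\Big).$$
By (P1), (P2) and (F4), this has $L^p$ norm at most $\Lambda/\sqrt n$. By (F1), so does the increment. Then (F2) gives $\|\Phi\|_p\le\Lambda/\sqrt{\alpha n}$.

By Markov's inequality, all $Ln^2$ entries are at most $\mathrm e\Lambda/\sqrt{\alpha n}$ in absolute value, except with probability $Ln^{-4}$. Let $\nu=\mu(\bar X_{k^-})$ on this event and $\nu=0$ otherwise. Since $\mu$ is Lipschitz and $|\mu|\le C$, the claim follows. $\square$

### C.2 Proof of Theorem 6.1

As before, we may assume $\eta^{-1}\ge C_0(\log n)^{C_0}$. In particular, $\beta_2\ge\max\{\beta_1,1/2\}$, $w\le n$, and $B,w\ge C_0\log n$. Write
$$\hat V_k=\epsilon_1+\sum_{s\le k}\omega_{k,s}\,G_s\odot G_s,\qquad\omega_{k,s}=\omega_k\beta_2^{k-s},\qquad\omega_k=\frac{1-\beta_2}{1-\beta_2^k}.$$
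The weights sum to one and satisfy $\sum_s\omega_{k,s}(k-s)\le w$. The sequence $\omega_k$ decreases, and $1/w\le\omega_k\le1/k+1/w$.

In this appendix, $U_k=\hat M_k/\sqrt{\hat V_k}$ is Adam's update. For a fixed entry, we write $u_k,g_k,v_k,\hat v_k$ for the corresponding entries of $U_k,G_k,V_k,\hat V_k$. Since $\beta_2\ge\beta_1$,
$$|u_k|\le C\omega_k^{-1/2},\qquad|u_k|\le\sum_{s\le k}\beta_1^{(k-s)/2}\,\frac{|g_s|}{\sqrt{v_s}}.\tag{9}$$

**Step 1: Small denominators.** Call an entry *idle* at time $s$ if $\mathbb E_s\delta_i^2h_j^2<a_ib_j/2$. By Lemma A.2(2), the fraction of idle entries is always at most $C/n$. For any other entry, $\mathbb E_sg_s^2\ge(1+m_{ij}^2)/C$ and $\mathbb E_sg_s^4\le C(1+m_{ij}^2)^2$. The Paley–Zygmund inequality gives a constant $\kappa_1\in(0,1)$ such that $g_s^2\ge\kappa_1$ with conditional probability at least $\kappa_1$. We take $\kappa\le\kappa_1^2/4$.

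Let $J_s$ indicate that the entry is idle at time $s$ or that $g_s^2\ge\kappa_1$. Let $I_k'$ indicate that $\sum_s\omega_{k,s}J_s<\kappa_1/2$. Azuma's inequality gives $\mathbb EI'_k\le \mathrm e^{-1/(C\omega_k)}$. Let $I_k$ indicate that the idle times have total weight above $\kappa_1/4$. Then $\operatorname{avg}_{i,j}I_k\le C/n$ always.

If $I_k=I_k'=0$, then $\hat v_k\ge\kappa$. So each entry of $U_k-\hat M_k\odot\chi(\hat V_k)$ is at most $|u_k|(I_k+I_k')$ in absolute value. By (9) and $w\le n$, we get $\mathbb E\operatorname{RMS}(U_k)^2\le C$, and hence
$$\mathbb E|Y_r-Y_s|^2\le C(r-s)^2\tau .\tag{10}$$

We claim that
$$\mathbb E\max_{k\le T}\Big|\sum_{s\le k}\rho_s\big(U_s-\hat M_s\odot\chi(\hat V_s)\big)\Big|^2\le C\eta .\tag{11}$$
The terms with $I'_k$ contribute at most $C\tau\big(\sum_k\omega_k^{-1/2}\mathrm e^{-1/(C\omega_k)}\big)^2\le C\tau$, because $w\ge C_0\log n$. By Cauchy–Schwarz, the terms with $I_k$ contribute at most
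$$C\tau\,\mathbb E\operatorname{avg}_{i,j}\Big[\sum_kI_k\sum_ku_k^2\Big]\le\frac Cn\,\mathbb E\max_{i,j}\sum_ku_k^2 .$$
As in [15], $g_k^2/(wv_k)\le\log\big(v_k/(\beta_2v_{k-1})\big)$ for $k\ge2$. The second bound in (9) therefore gives
$$\sum_ku_k^2\le C\sum_k\frac{g_k^2}{v_k}\le CT+Cw\Big(1+\log\frac{wv_T}{\epsilon_1}\Big).$$
Now $\mathbb E\log\max_{i,j}v_T\le C\log n$ by Jensen's inequality, and $\log(1/\epsilon_1)\le B$. The contribution is thus at most $C(T+wB)/n\le C\eta$. This proves (11).

**Step 2: Expanding the momentum.** Put $\pi_t=(1-\beta_1)\beta_1^t$ and $\rho_k'=\rho_k/(1-\beta_1^k)$. For $s+t\le T$, with $a,b$ evaluated at $Y_s$, let
$$H_{s,t}=G_s\odot\big(\chi(\hat V_{s+t})-\chi(ab^\top)\big).$$
We claim that
$$Y_{k+1}=-\sum_{s\le k}\rho_sU_s^\circ(Y_s)-\sum_{t\ge0}\pi_t\sum_{s\le k-t}\rho'_{s+t}H_{s,t}+\Xi_k,\qquad\mathbb E\max_k|\Xi_k|^2\le\Lambda\eta .\tag{12}$$
Indeed, $\Xi_k$ consists of the error in (11) and the $\pi_t$-average of
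$$\sum_{s\le k}\rho_sU^\circ_s(Y_s)-\sum_{s\le k-t}\rho'_{s+t}U^\circ_s(Y_s).$$
By (A4), the coefficients in this difference have absolute sum at most $C(t+1)\sqrt B/n$. Lemma A.2(1), with moments of order $\log n$, gives $\mathbb E\max_s\operatorname{RMS}(U_s^\circ(Y_s))^2\le\Lambda$. This proves (12).

**Step 3: Estimating $H_{s,t}$.** Let $m=\mathbb E_sG_s$. Define matrices $\Delta$ and $\Gamma$, both with entries in $[0,C]$, by
$$\Delta_{ij}=|\chi(\hat V_{s+t,ij})-\chi(a_ib_j)|,\qquad\Gamma_{ij}=\mathbb E_s\Delta_{ij}+\mathbf 1\{|m_{ij}|>1\}.$$
Write $H=H_{s,t}$. If $|m_{ij}|>1$, then $\mathbb E_sH_{ij}^2\le Cm_{ij}^2$ and $|\mathbb E_sH_{ij}|\le C|m_{ij}|\Gamma_{ij}$.

Now suppose that $|m_{ij}|\le1$. Then $\mathbb E_sH_{ij}^2\le C(\mathbb E_s\Delta_{ij}^2)^{1/2}$. For $s<r\le s+t$, let $g_r'$ be the entry of $G_r(Y_s)$. Let $\tilde v$ be $\hat v_{s+t}$ with each such $g_r$ replaced by $g'_r$. For $v\ge0$ and $0\le\omega\le\omega_s$, the map $x\mapsto\chi(v+\omega x^2)$ is $C\sqrt{\omega_s}$-Lipschitz. Hence
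$$\big(\mathbb E_s(\chi(\hat v_{s+t})-\chi(\tilde v))^2\big)^{1/2}\le\Omega_{ij}:=C\sqrt{\omega_s}\sum_{r=s+1}^{s+t}\big(\mathbb E_s(g_r-g_r')^2\big)^{1/2}.$$
By Lemma A.4 and (10), $\mathbb E\operatorname{RMS}(\Omega)^2\le Ct^4\omega_s\tau$.

We can write $\tilde v=v^-+\omega g_s^2$, where $\omega=\omega_{s+t,s}$ and $v^-$ is independent of $g_s$ given $\mathcal F_{s-1}$. Define
$$\psi_{ij}(x)=x\,\mathbb E_s\big[\chi(v^-+\omega x^2)-\chi(v^-)\big].$$
This function is odd, $\psi_{ij}'(0)=0$, and
$$|\psi_{ij}''(x)|=\big|\mathbb E_s\big[6\omega x\chi'(v^-+\omega x^2)+4\omega^2x^3\chi''(v^-+\omega x^2)\big]\big|\le C\sqrt{\omega_s}.$$
By independence, $\mathbb E_s[g_s\chi(\tilde v)]=\mathbb E_s\psi_{ij}(g_s)+m_{ij}\mathbb E_s\chi(v^-)$. Moreover,
$$|\mathbb E_s\chi(v^-)-\chi(a_ib_j)|\le\Gamma_{ij}+\Omega_{ij}+C\sqrt{\omega_s}.$$
It follows that
$$|\mathbb E_sH_{ij}|\le C\Omega_{ij}+|\mathbb E_s\psi_{ij}(g_s)|+|m_{ij}|\big(\Gamma_{ij}+C\sqrt{\omega_s}\big).$$
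By Lemma C.1, the middle term has mean square at most $C\omega_s\tau$ over the entries. Since $\tau^{-1}\operatorname{RMS}(m\odot\Gamma)^2=|\mu(Y_s)\odot\Gamma|^2$, we obtain
$$N_s(H_{s,t})\le C\Big[(t+1)^4\omega_s+\tau+\big(\mathbb E\operatorname{RMS}(\Delta)^2\big)^{1/2}+\mathbb E|\mu(Y_s)\odot\Gamma|^2\Big].\tag{13}$$

**Step 4: The second moment is nearly rank one.** The right side of (13) is at most $C(t+1)^4$. So (12) and Lemma A.3 give
$$\mathbb E|Y_r-Y_s|^2\le C|r-s|\tau+\Lambda\eta .\tag{14}$$
By Lemma A.2(2), $\hat v_{s+t}-(a_ib_j)(Y_s)$ equals $\epsilon_1$ plus the sum of the following four weighted averages over $r\le s+t$.

- The average of $g_r^2-\mathbb E_rg_r^2$. These are martingale differences with conditional variance at most $C(1+m_{ij}(Y_r)^2)$. The mean square over entries is at most $C\omega_s$.
- The average of $\operatorname{Cov}(\delta_i^2,h_j^2)$ at $Y_r$. Its mean square over entries is at most $C/n$.
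- The average of $(B-1)\mu_{ij}(Y_r)^2$. It is nonnegative, and its mean over entries is at most $C\tau$.
- The average of $(a_ib_j)(Y_r)-(a_ib_j)(Y_s)$. By Lemma A.2(4) and (14), its mean square over entries is at most $C(w+t)\tau+\Lambda\eta$.

Using $\min\{1,x^2\}\le x$ for the third term, we get
$$\mathbb E\operatorname{avg}_{i,j}\min\big\{1,(\hat v_{s+t}-a_ib_j)^2\big\}\le C/s+(t+1)\Lambda\eta .\tag{15}$$
The case $t=0$ is the second claim of the theorem. The function $\chi$ is bounded and Lipschitz, and at most a fraction $C\tau$ of the entries have $|m_{ij}|>1$. So the bound in (15) also holds for $\mathbb E\operatorname{RMS}(\Delta)^2$ and $\mathbb E\operatorname{RMS}(\Gamma)^2$.

**Step 5: Conclusion.** Apply Lemma C.2 at time $s$ with $\alpha=\sqrt\eta$. Since $\Gamma$ is bounded and $\mu$ is Lipschitz,
$$\mathbb E|\mu(Y_s)\odot\Gamma|^2\le C\,\mathbb E|Y_s-X_s^\circ|^2+C\sqrt\eta+\frac{\Lambda}{\sqrt\eta}\,\mathbb E\operatorname{RMS}(\Gamma)^2 .$$
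Insert this and (15) into (13). Using $\tau\sum_{s\le T}s^{-1}\le\Lambda\tau$ and $\tau\sum_{s\le T}s^{-1/2}\le C\sqrt\tau$, we find
$$\tau\sum_{s\le k-t}N_s(H_{s,t})\le(t+1)^4\Lambda\sqrt\eta+C\tau\sum_{s\le k}\mathbb E|Y_s-X_s^\circ|^2 .$$
The coefficient of the last sum does not depend on $n$. Apply Lemma A.3 for each $t$, and average with the weights $\pi_t$ by Jensen's inequality. Then (12) satisfies the hypothesis of Lemma A.5 with $\eta_0=\Lambda\sqrt\eta$. $\square$

## D Proof detail for Section 7

### D.1 Proof of Theorem 7.1 and Corollary 1

The bound (1) follows from $\mathcal D(X,Y)\le2\mathcal D(X,X^\circ)+2\mathcal D(Y,X^\circ)$ and $\mathcal D\le1$. Since $f=\|\delta^L\|_2^2/(2n)$, properties (P2) and (P3) give $|f(X)-f(Y)|\le C\min\{1,|X-Y|\}$. This proves the claim for the loss.

For Corollary 1, take $w'=T^c$, so that $w'\tau\le K\tau^{1-c}$. $\square$

### D.2 Proof of Proposition 7.2

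**(a)** Let $\bar X=-\sum_{s\le T}\rho_sU_s^\circ(0)$. Lemmas A.3 and A.4 give $\mathbb E|X_s^\circ|^2\le Ct_0$, and then $\mathbb E|X^\circ_{T+1}-\bar X|^2\le Ct_0^2$.

In each layer, $\bar X=-\gamma A_1A_2^\top$. Here $A_1$ and $A_2$ have the $TB$ columns $\bar\delta_q/\sqrt n$ and $\bar h_q/\sqrt n$, and $TB\in[t_0n/2,t_0n]$ for large $n$. By (P2) and Lemma A.2(3),
$$\mathbb E\|A_i^\top A_i-I\|_F^2\le Ct_0^2n+\Lambda,\qquad i=1,2 .$$
The same bound, up to a constant, holds for the expected number $n_i$ of eigenvalues of $A_i^\top A_i$ below $1/4$. By the min–max principle, $\bar X$ has at least $TB-n_1-n_2$ singular values of size at least $\gamma/4$. Since $\Pi$ is $1$-Lipschitz,
$$\mathbb E|\Pi(X^\circ_{T+1})|^2\ge\tfrac12\min\{\lambda,\gamma/4\}^2\big(t_0/2-Ct_0^2-o(1)\big)-Ct_0^2 .$$
This is bounded below by a positive constant when $t_0$ is small. As $|\Pi(\cdot)|$ is bounded, Theorems 5.1 and 6.1 transfer the bound to $X$ and $Y$.

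**(b)** Consider the first step in one layer. Adam's update has entries in $[-1,1]$.

By Lemma A.2, $\operatorname{Var}(\bar\delta_i\bar h_j)\ge1/2$ for all but $C$ entries in each row, and the third moments are bounded. By the Berry–Esseen theorem, there is a constant $\kappa_2>0$ such that the expected fraction of entries of $U_1^\circ(0)$ outside $(-2,2)$ is at least $2\kappa_2$ for large $n$. This fraction is therefore at least $\kappa_2$ with probability at least $\kappa_2$. On that event, Adam's update is at RMS distance at least $\sqrt{\kappa_2}$ from $U_1^\circ(0)$.

Step 1 of Appendix B.2 needs only that $B\ge C_0\log n$ and that $\tau$ and $\epsilon_1$ are small, and (7) needs nothing further. Since $\vartheta_1=0$, Adafactor's clipped update is within RMS distance $\sqrt{\kappa_2}/2$ of $U_1^\circ(0)$, except with probability $C\tau^2+o(1)$. For small $t_0$, this probability is at most $\kappa_2/2$. Hence $|X_2-Y_2|^2\ge\gamma^2\tau\kappa_2/4$ with probability at least $\kappa_2/2$. $\square$

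### D.3 Proof of Corollary 2

Take $\lambda=K$. Enlarge the seed by independent standard Gaussian variables $\xi_i'$ and $\xi_j''$ for each layer. When forming $G_k$, replace $\delta_i$ and $h_j$ by
$$\delta_i+\big(K^{-1/2}-\sqrt{a_i}\big)_+\,\xi_i',\qquad h_j+\big(K^{-1/2}-\sqrt{b_j}\big)_+\,\xi_j'' .$$
The new variances are at least $1/(2K)$, so (P4) holds. Properties (P1), (P2) and (P5) are preserved. So is (P3), because $|\sqrt{a_i}-\sqrt{a_i'}|\le\|\delta_i-\delta_i'\|_2$, and likewise for $b_j$.

Theorems 5.1 and 6.1, and hence (1), therefore hold for this oracle. Before step $T_*$, the projection and the added noise are both inactive. The iterates up to index $T_*$ thus coincide with those of the unconstrained network. $\square$
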